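# How small can the singular values of a Broyden update matrix be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank reduction methods rely on the decay of the singular values of the Broyden update matrix $B_k-B_0$. We determine a limit to this decay. For an affine system whose relative initial matrix error is nonsingular and has norm less than one, the leading $\lceil k/2\rceil$ singular values after $k$ nonzero steps have explicit lower bounds, independent of the dimension and of the starting point. The index $\lceil k/2\rceil$ and the exponent in the bounds are optimal. For relative errors below $1/2$, the bounds extend to nonlinear systems and to runs with rank reductions, as long as the error of the iterates dominates these two perturbations. Under this condition, and for a small threshold, dynamical Broyden rank reduction with memory $p$ saves at most $p-1-\lceil\log_2p\rceil$ singular value decompositions before its threshold test first fails. We exhibit linear systems on which it saves exactly this number.

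*Keywords:* limited memory Broyden method; rank reduction; singular values; numerical rank; finite termination.

*AMS Classification:* 65H10; 65F10; 15A18.

## 1. Introduction

We consider a system

$$F(x)=0,\qquad F:\mathcal D\subset\mathbb R^n\to\mathbb R^n, \tag{1}$$

where $F$ is continuously differentiable on an open convex set $\mathcal D$ containing a root $x_*$. We assume that $J=F'(x_*)$ is nonsingular and that

$$\|J^{-1}(F'(x)-J)\|\le\gamma\|x-x_*\|,\qquad x\in\mathcal D. \tag{2}$$

Norms are Euclidean, and singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$.

Broyden's method [1] and its rank reduction variants take the steps $s_k=x_{k+1}-x_k=-B_k^{-1}F(x_k)$ and set

$$B_{k+1}=(B_k-R_k)P_k+\frac{y_ks_k^T}{s_k^Ts_k}, \tag{3}$$

where $y_k=F(x_{k+1})-F(x_k)$, $d_k=s_k/\|s_k\|$ and $P_k=I-d_kd_k^T$. The original method has $R_k=0$. We say that a run *has $k$ steps* if $s_0,\dots,s_{k-1}$ are defined and nonzero and $x_0,\dots,x_k\in\mathcal D$. The run may continue afterwards.

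Rank reduction methods store the *update matrix* $Q_k=B_k-B_0$ as at most $p\ge2$ terms of rank one. When the memory is full, a singular value decomposition (SVD) of $Q_k$ is computed. Its leading $q$ terms are kept, and $R_k$ is the sum of the others. The first SVD call occurs at $k=p$, and a call at iteration $k$ is followed by one at $k+p-q$.

The Broyden rank reduction (BRR) method of van de Rotten and Verduyn Lunel [2] takes $q=p-1$. Ziani and Guyomarc'h [3] let the memory grow adaptively. The dynamical method (DBRR) of Ouarit, Souissi and Ziani [4] takes

$$q=\min\{i\in\{1,\dots,p-1\}:\ \sigma_{i+1}(Q_k)<\varepsilon\,\sigma_1(Q_k)\}. \tag{4}$$

If this set is empty, we say that the test *fails*, and then $q=p-1$. The purpose of (4) is to save SVD calls when the singular values decay quickly. This raises two questions. How quickly can they decay? How many calls can (4) save?

Put

$$e_k=x_k-x_*,\qquad G=I-J^{-1}B_0 .$$

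For affine $F$ and no reductions, (6) below gives $\sigma_j(J^{-1}Q_k)\le2\sigma_j(G)$, so decay can be inherited from $G$. It can also come from nearly dependent steps. One might therefore expect that a starting point close to an invariant subspace makes $Q_k$ arbitrarily compressible. We show that, for nonsingular $G$, this effect can make only the lower half of the singular values arbitrarily small.

More precisely, let $F$ be affine with $\|G\|\le\delta<1$ and $\sigma_n(G)\ge\mu>0$. Every run of Broyden's method with $k$ steps satisfies

$$\sigma_j(J^{-1}Q_k)\ge c(j,\delta)\,\mu^{2j-1},\qquad j\le\lceil k/2\rceil,$$

with an explicit $c(j,\delta)>0$. No positive bound of this kind holds for the next index, and the exponent $2j-1$ cannot be lowered.

The closest earlier work is Gay's theorem [5] that Broyden's method solves an affine system in at most $2n$ steps, with its later treatments by Gerber and Luk [6] and O'Leary [7]. These results concern exact ranks and exact orthogonality. Uniform bounds do not follow from them by compactness, because a limit of runs with $k$ steps can terminate earlier. Gay also proved $2n$-step quadratic convergence. Mannel [8] replaced $n$ by the number of nonlinear equations, for mixed linear–nonlinear systems and a suitable $B_0$. Recent work gives explicit convergence rates [9] and other memory reductions by matrix approximation [10]. We know of no earlier uniform lower bounds for the intermediate singular values of $Q_k$.

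Section 2 proves the bounds and derives their consequences for DBRR. Section 3 studies test problems, which establish sharpness and relate the results to the experiments in [4].

## 2. The lower bounds

Let $M_k=I-J^{-1}B_k$, so that $M_0=G$ and $J^{-1}Q_k=G-M_k$. For affine $F$, the iteration reads

$$s_l=e_{l+1}-e_l,\qquad M_ls_l=e_{l+1},\qquad M_{l+1}=(M_l+J^{-1}R_l)P_l. \tag{5}$$

Define $T_0=I$, $T_k=P_0P_1\cdots P_{k-1}$ and $X_k=I-T_k$. Without reductions we have the classical product representation (see [11])

$$M_k=GT_k,\qquad J^{-1}Q_k=GX_k,\qquad \|X_k\|\le2. \tag{6}$$

**Theorem 1.** *Let $F$ be affine, and consider a run with $k$ steps and no reductions. Let $0<\mu\le\theta$ satisfy*

$$\|Gv\|\ge\mu\|v\|\ \text{ on }\ \mathcal K=\operatorname{span}(s_0,\dots,s_{k-1}),\qquad \|s_{l+1}\|\le\theta\|s_l\|\quad(0\le l\le k-2).$$

*Put $\omega=\max(1,\theta)+\sqrt{\theta/\mu}$. Then, for $1\le j\le\lceil k/2\rceil$,*

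$$\sigma_j(J^{-1}Q_k)\ge\tfrac38\,\mu\,\omega^{-4(j-1)} \tag{7}$$

*and*

$$\sigma_j([d_0,\dots,d_{k-1}])\ge\tfrac{\sqrt3}{4}\,\omega^{-2(j-1)}. \tag{8}$$

*If $\|G\|\le\delta<1$, one can take $\theta=\delta/(1-\delta)$ for every starting point.*

**Proof.** If $\|G\|\le\delta<1$, then $\|M_l\|\le\delta$ and $s_{l+1}=-(I-M_{l+1})^{-1}M_ls_l$. This proves the last assertion.

We need the nested subspaces that underlie finite termination. The following lemma is essentially due to Gay [5] and O'Leary [7]. We prove it in the form required here.

**Lemma 1.** *Let $s_0,\dots,s_{k-1}$ be nonzero, let $M_1s_0=0$, and suppose that (5) holds with $R_l=0$ for $1\le l<k$. There are orthonormal vectors $z_1,\dots,z_{\lceil k/2\rceil}$ such that the spaces $\mathcal Z_0=\{0\}$ and $\mathcal Z_i=\operatorname{span}(z_1,\dots,z_i)$ satisfy, for $i\ge1$,*

$$M_l^T\mathcal Z_i\subset\mathcal Z_{i-1}\quad(2i-1\le l\le k),\qquad e_l\perp\mathcal Z_i\quad(2i\le l\le k).$$

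*Proof of the lemma.* Suppose that $\mathcal Z_i$ has been constructed and $2i+1\le k$. Then $s_l\perp\mathcal Z_i$ for $2i\le l<k$. The matrix $M_{2i+1}$ leaves $\mathcal Z_i^\perp$ invariant and annihilates its nonzero element $s_{2i}$. Hence some unit vector $z_{i+1}\in\mathcal Z_i^\perp$ is orthogonal to $M_{2i+1}\mathcal Z_i^\perp$. This means that $M_{2i+1}^Tz_{i+1}\in\mathcal Z_i$.

The later projections $P_l$ fix $\mathcal Z_i$ pointwise, so $M_l^Tz_{i+1}\in\mathcal Z_i$ for $2i+1\le l\le k$. Finally, $z_{i+1}^Te_{l+1}=(M_l^Tz_{i+1})^Ts_l=0$ for $2i+1\le l<k$. This proves the lemma.

The vectors $T_ls_l$ with $l<k$, and the range of $X_k$, lie in $\mathcal K$. Thus the identities $GT_ls_l=e_{l+1}$ and the matrix $GX_k$ are unchanged if we modify $G$ on $\mathcal K^\perp$. Let $G$ map $\mathcal K^\perp$ onto $(G\mathcal K)^\perp$ by $\mu$ times an isometry, and redefine $M_l=GT_l$. Then (5) still holds, and we may assume that $\sigma_n(G)\ge\mu$.

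Put $c_l=T_ld_l$. Then

$$T_{l+1}=T_l-c_ld_l^T,\qquad T_{l+1}T_{l+1}^T=T_lT_l^T-c_lc_l^T,\qquad Gc_l=\frac{e_{l+1}}{\|s_l\|}. \tag{9}$$

Fix $j$, and let $N=2j-1\le k$ and $M=M_N$. For $z\in\mathcal Z_j$, define $a(z)\in\mathbb R^N$ by

$$a_l(z)=z^TGc_l,\qquad 0\le l<N.$$

Our aim is to bound $\|G^Tz\|$ in terms of $a(z)$. By (9), $G^Tz=M^Tz+\sum_{l<N}a_l(z)d_l$. Hence

$$\|G^Tz\|\le\|a(z)\|_1+\mu^{-1}\|G^TM^Tz\|.$$

Lemma 1 gives $(M^T)^jz=0$, so iteration yields

$$\|G^Tz\|\le\sum_{i=0}^{j-1}\mu^{-i}\big\|a\big((M^T)^iz\big)\big\|_1. \tag{10}$$

Next we express $a(M^Tz)$ through $a(z)$. For $t<N$ we have $M_{t+1}d_t=0$ and $M=M_{t+1}-\sum_{t<u<N}Gc_ud_u^T$. Therefore

$$z^TMd_t=-\sum_{t<u<N}(d_u^Td_t)\,a_u(z).$$

Moreover, $e_{l+1}=e_N-\sum_{l<t<N}s_t$, and $z^TMe_N=0$ because $M^Tz\in\mathcal Z_{j-1}$. Since $a_l(M^Tz)=z^TMe_{l+1}/\|s_l\|$, we obtain

$$a_l(M^Tz)=\sum_{l<t<u<N}\frac{\|s_t\|}{\|s_l\|}\,(d_u^Td_t)\,a_u(z). \tag{11}$$

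Each ratio in (11) divides a later step by an earlier one. The coefficients thus stay bounded however close the run comes to termination.

Apply (11) $i$ times. The terms containing $a_u(z)$ are indexed by the $\binom{u}{2i}$ chains

$$0\le l_1<t_1<\dots<l_i<t_i<u.$$

The coefficient of a chain has modulus at most $\theta^{\sum_r(t_r-l_r)}$, and this exponent lies between $i$ and $u-i$. With $\bar\theta=\max(1,\theta)$, it follows that

$$\big\|a\big((M^T)^iz\big)\big\|_1\le\sum_{u<N}\binom u{2i}\theta^i\,\bar\theta^{\,u-2i}\,|a_u(z)|.$$

By (10) and the binomial theorem, $\|G^Tz\|\le\sum_{u<N}\omega^u|a_u(z)|$. Since $\omega\ge2$, we have $\sum_{u<N}\omega^{2u}\le\frac43\omega^{4(j-1)}$. The Cauchy–Schwarz inequality now shows that every $v$ in the $j$-dimensional space $G^T\mathcal Z_j$ satisfies

$$\sum_{u<k}(c_u^Tv)^2\ge\tfrac34\,\omega^{-4(j-1)}\|v\|^2. \tag{12}$$

By (9), the left side equals

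$$\|v\|^2-\|T_k^Tv\|^2=2v^TX_kv-\|X_k^Tv\|^2\le2\|v\|\,\|X_kv\|.$$

The minimax principle gives $\sigma_j(X_k)\ge\frac38\omega^{-4(j-1)}$, and (7) follows.

For (8), let $C=[c_0,\dots,c_{k-1}]$ and $D=[d_0,\dots,d_{k-1}]$. By (9), $D=CU$, where $U$ is the upper triangular part of $D^TD$, including the diagonal. Since $U+U^T=I+D^TD$, all singular values of $U$ are at least $1/2$. Thus $\|D^Tv\|\ge\frac12\|C^Tv\|$, and (12) gives (8). □

The bound (7) decreases geometrically with $j$. For definite or symmetric $G$, there are averaged bounds which do not decrease. They apply to every cycle of DBRR, whatever was discarded before.

**Theorem 2.** *Let $F$ be affine, and consider a run with $k$ steps. Let $1\le\ell\le k$, suppose that $R_l=0$ for $k-\ell<l<k$, and let $1\le j\le\lceil\ell/2\rceil$.*

*(i) If $|v^TGv|\ge\nu\|v\|^2$ for all $v$, with $\nu>0$, then $\ \frac1j\sum_{i\le j}\sigma_i(J^{-1}Q_k)\ge\nu$.*

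*(ii) If $G$ is symmetric, then $\ \frac1j\sum_{i\le j}\sigma_i(J^{-1}Q_k)^2\ge\frac12\sigma_n(G)^2$.*

**Proof.** By (5), $M_{k-\ell+1}s_{k-\ell}=0$, so Lemma 1 applies to the last $\ell$ steps. With $Z=[z_1,\dots,z_j]$, it gives $Z^TM_k=LZ^T$ for a strictly lower triangular $L$. Hence

$$Z^TJ^{-1}Q_k=Z^TG-LZ^T.$$

In case (i), the numbers $z_i^TGz_i$ have the same sign, so $|\operatorname{tr}(Z^TJ^{-1}Q_kZ)|\ge j\nu$. In case (ii), subtracting $L$ does not change the upper triangle of the symmetric matrix $Z^TGZ$. Therefore

$$\|Z^TJ^{-1}Q_k\|_F^2=\|Z^TGZ-L\|_F^2+\|Z^TG(I-ZZ^T)\|_F^2\ge\tfrac12\|Z^TG\|_F^2\ge\tfrac j2\sigma_n(G)^2.$$

Both assertions follow from Ky Fan's maximum principle. □

For example, in case (i) without reductions, (6) gives $\sigma_1(J^{-1}Q_k)\le2\|G\|$. Consequently, at least $k\nu/(8\|G\|)$ singular values of $J^{-1}Q_k$ exceed $\nu/2$. The numerical rank at this fixed level grows linearly until the method terminates, however fast the iterates converge.

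We now extend (7) to nonlinear systems and to runs with reductions.

**Theorem 3.** *Assume (2), $\|G\|\le\delta<\frac12$ and $\sigma_n(G)\ge\mu>0$. Consider a run of (3) with $k$ steps and arbitrary matrices $R_l$. Put*

$$\omega=1+\sqrt{\frac{\delta}{(1-\delta)\mu}},\qquad K=\frac{6(3\omega)^{2k}}{\mu(1-2\delta)},\qquad \eta=\gamma\|e_0\|^2+\sum_{l<k}\|J^{-1}R_l\|\,\|e_l\|.$$

*If*

$$\min_{l<k}\|e_l\|\ge K\eta, \tag{13}$$

*then $\sigma_1(J^{-1}Q_k)\le1$ and*

$$\sigma_j(J^{-1}Q_k)\ge\tfrac15\,\mu\,\omega^{-4(j-1)},\qquad 1\le j\le\lceil k/2\rceil.$$

**Proof.** As in [5], we compare the run with that of the affine model. Write

$$J^{-1}F(x_l)=e_l+\varphi_l,\qquad J^{-1}y_l=s_l+\|s_l\|\psi_l.$$

Integrating (2) gives $\|\varphi_l\|\le\frac\gamma2\|e_l\|^2$ and $\|\psi_l\|\le\gamma\max(\|e_l\|,\|e_{l+1}\|)$. The iteration becomes

$$(I-M_l)s_l=-e_l-\varphi_l,\qquad M_{l+1}=(M_l+J^{-1}R_l)P_l-\psi_ld_l^T. \tag{14}$$

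We first show by induction that the errors are nonincreasing and that $\|M_l\|\le\delta+l/K$. Suppose that this holds up to an index $l<k$. Then (13) gives

$$\|J^{-1}R_l\|\,\|e_l\|+\gamma\|e_l\|^2\le\eta\le\|e_l\|/K. \tag{15}$$

We have $e_{l+1}=-(I-M_l)^{-1}(M_le_l+\varphi_l)$ and $(2k+1)/K\le1-2\delta$. Hence

$$\|e_{l+1}\|\le\frac{\|M_l\|+1/K}{1-\|M_l\|}\,\|e_l\|\le\|e_l\|.$$

By (14) and (15), $\|M_{l+1}\|\le\|M_l\|+1/K$, which completes the induction. In particular, $\|M_l\|\le\frac12$ for $l\le k$, and $\|J^{-1}Q_k\|\le1$. Also, (14) gives $\|s_l\|\ge\frac12\|e_l\|$ for $l<k$.

Let bars denote the run without reductions for the map $J(x-x_*)$, started from the same $x_0$ and $B_0$. Put $\Delta_0=0$ and

$$\Delta_l=\|e_l-\bar e_l\|+\|e_{l-1}\|\,\|M_l-\bar M_l\|.$$

We claim that, for $l\le k$, the barred run has $l$ steps and $\Delta_l\le\frac38(9^l-1)\eta$. Suppose that this holds for some $l<k$. The inverses of $I-M_l$ and $I-\bar M_l$ have norm at most $2$, so

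$$\|s_l-\bar s_l\|\le2\|\varphi_l\|+4\|M_l-\bar M_l\|\,\|e_l\|+2\|e_l-\bar e_l\|\le\eta+4\Delta_l<\tfrac12\|e_l\|.$$

Thus $\bar s_l\ne0$, and

$$\|P_l-\bar P_l\|\le\frac{\|s_l-\bar s_l\|}{\|s_l\|}\le\frac{2(\eta+4\Delta_l)}{\|e_l\|}.$$

Insert these estimates and (15) into

$$e_{l+1}-\bar e_{l+1}=(e_l-\bar e_l)+(s_l-\bar s_l),$$

$$M_{l+1}-\bar M_{l+1}=(M_l-\bar M_l+J^{-1}R_l)P_l+\bar M_l(P_l-\bar P_l)-\psi_ld_l^T.$$

This gives $\Delta_{l+1}\le9\Delta_l+3\eta$ and proves the claim. Consequently,

$$\|J^{-1}(Q_k-\bar Q_k)\|\le\frac{\Delta_k}{\|e_{k-1}\|}\le\frac{9^k}{K}\le\tfrac16\mu\,\omega^{-2k}.$$

Since $4(j-1)\le2k$ and $\frac38-\frac16>\frac15$, Theorem 1 and Weyl's inequality finish the proof. □

Theorem 3 can also be read as a convergence estimate. Under its assumptions on $F$ and $G$, a run with $k=2r+1$ steps and no reductions satisfies

$$\sigma_{r+1}(J^{-1}Q_{2r+1})<\tfrac15\mu\,\omega^{-4r}\quad\Longrightarrow\quad\min_{l\le2r}\|e_l\|<K\gamma\|e_0\|^2.$$

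For the initial steps, this replaces the dimension in Gay's quadratic estimate by a numerical rank. The estimate contains no term proportional to the neglected singular value.

**Corollary 1.** *Let $F$ and $G$ be as in Theorem 3, and consider a DBRR run with $2p$ steps and*

$$\varepsilon\le\frac{\mu\,\omega^{-4(p-1)}}{5\,\|J\|\,\|J^{-1}\|}.$$

*Suppose that (13) holds at every SVD call not preceded by a failure of the test (4). Then the test fails at some iteration $k\le2p-1$. Each call before the first failure keeps $q\ge\lceil k/2\rceil$ singular values, where $k$ is its iteration. Up to the first failure, DBRR saves at most*

$$p-1-\lceil\log_2p\rceil \tag{16}$$

*calls, compared with the BRR schedule of one call at every $k\ge p$.*

**Proof.** At a call covered by the hypothesis with $k\le2p-1$, Theorem 3 gives $\sigma_{\lceil k/2\rceil}(Q_k)\ge\varepsilon\sigma_1(Q_k)$. A successful test therefore has $q\ge\lceil k/2\rceil$, and success is impossible at $k=2p-1$.

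Let $k_1<k_2<\cdots$ be the calls, and put $t_i=2p-k_i$. Then $t_1=p$. As long as the test succeeds,

$$t_{i+1}\ge t_i-p+\lceil k_i/2\rceil=\lceil t_i/2\rceil\ge1.$$

Hence the first failure occurs at an iteration $2p-t$ with $t\ge1$. If it is preceded by $f$ successes, then $p\le2^ft\le2^{f+t-1}$. The number of saved calls is $p-t-f$, which is at most (16). □

For affine $F$, condition (13) is automatic at the first call, because $\eta=0$.

## 3. Test problems

The first three problems are treated analytically. For the fourth we use the data reported in [4].

### Problem 1

Let $B_0=I$ and

$$F(x)=(bI+hS)(x-x_*),\qquad b\notin\{0,1\}.$$

Fix $S$ and $e_0$ so that $e_0,Se_0,\dots,S^{m-1}e_0$ are independent. Let $v_1,\dots,v_m$ be their Gram–Schmidt orthonormalization. Let $\Pi_i$ be the orthogonal projector onto $\operatorname{span}(v_1,\dots,v_i)$, and put $\Pi_i^\perp=I-\Pi_i$. As $h\to0$, the method takes two steps along each $v_i$ in turn. The constants in $O(\cdot)$ may depend on all data except $h$.

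**Theorem 4.** *For sufficiently small $h\ne0$, Broyden's method has $2m$ steps, and for $k\le2m$,*

$$Q_k=(b-1)\Pi_{\lceil k/2\rceil}+O(h),\qquad \sigma_j(Q_k)=O(h^2)\quad(j>\lceil k/2\rceil). \tag{17}$$

*If $p\le m$ and $\varepsilon\in(0,1)$ are fixed, then for sufficiently small $h\ne0$, DBRR satisfies (17) for $k\le2p-1$. Its first calls occur at*

$$k_i=2p-\lceil p/2^{i-1}\rceil,\qquad i=1,\dots,\lceil\log_2p\rceil+1. \tag{18}$$

*The test first fails at the last of these calls. The number of calls saved up to that point equals (16).*

**Proof.** We have $G=aI+hb^{-2}S+O(h^2)$, where $a=1-1/b\notin\{0,1\}$. Suppose that, for $l<k$,

$$d_l=\pm v_{\lfloor l/2\rfloor+1}+O(h),\qquad R_l=O(h^2). \tag{19}$$

With $i=\lceil k/2\rceil$, it follows that

$$X_k=\Pi_i+O(h),\qquad M_k=GT_k+O(h^2)=a\Pi_i^\perp+O(h).$$

In particular, $(I-M_k)^{-1}$ exists and is bounded.

The matrix $X_k$ is a linear combination, with bounded coefficients, of the matrices $d_ld_t^T$ with $l,t<k$. Hence $\Pi_i^\perp X_k\Pi_i^\perp=O(h^2)$. The off-diagonal blocks of $X_k$ are $O(h)$, so the Schur complement of its leading block is $O(h^2)$. Thus $X_k$ is within $O(h^2)$ of a matrix of rank $i$. Since $Q_k=(J-I)X_k+O(h^2)$, we obtain (17). A DBRR call at $k\le2p-2$ therefore has $q=i$ and $R_k=O(h^2)$.

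It remains to propagate the directions in (19). Suppose that (19) holds for $l<2i$ and that $e_{2i}$ is a nonzero multiple of $v_{i+1}+O(h)$. This is true for $i=0$. Then $s_{2i}=-(I-M_{2i})^{-1}e_{2i}$ has direction $d=\pm v_{i+1}+O(h)$.

The earlier directions have inner product $O(h)$ with $d$. Therefore $X_{2i}d=O(h)$ and $\Pi_i^\perp X_{2i}d=O(h^2)$. It follows that

$$e_{2i+1}=\|s_{2i}\|(ad+w),\qquad w=hb^{-2}Sd-aX_{2i}d+O(h^2)=O(h).$$

Since $M_{2i+1}d=0$ exactly,

$$s_{2i+1}=-\|s_{2i}\|\big(ad+(I-M_{2i+1})^{-1}w\big),$$

$$e_{2i+2}=-\|s_{2i}\|\Big(\frac a{1-a}\Pi_{i+1}^\perp w+O(h^2)\Big).$$

The first formula gives $d_{2i+1}=\pm v_{i+1}+O(h)$. In the second,

$$\Pi_{i+1}^\perp w=\pm hb^{-2}\,\Pi_{i+1}^\perp Sv_{i+1}+O(h^2).$$

If $i+2\le m$, then $\Pi_{i+1}^\perp Sv_{i+1}$ is a fixed nonzero multiple of $v_{i+2}$. This completes the induction, which for DBRR runs through the step $s_{2p-1}$.

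The ranks $q=\lceil k/2\rceil$ give equality in the recursion for $t_i$ in the proof of Corollary 1, and hence (18). At $k=2p-1$, all $p$ leading singular values tend to $|b-1|$, so the test fails. □

Thus the index $\lceil k/2\rceil$ in Theorem 1 is optimal, even for symmetric positive definite systems with the condition number of $G$ arbitrarily close to one. The same family gives asymptotic equality in Theorem 2(i). The schedule (18) was obtained directly, and we do not assert that (13) holds at its later calls.

### Problem 2

We construct triangular systems which attain the exponent in (7). Take $B_0=I$ and $J=(I-G)^{-1}$, so that a run is specified by $G$ and $e_0$.

**Theorem 5.** *Fix $j\ge2$ and $0<\delta<1$. There are affine systems in $\mathbb R^j$ with $\|G\|\le\delta$ and arbitrarily small $\mu=\sigma_j(G)>0$, and Broyden runs on them with $2j-1$ steps, such that*

$$\sigma_j(J^{-1}Q_{2j-1})\le C(j,\delta)\,\mu^{2j-1}.$$

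**Proof.** We add one dimension at a time by means of the following lemma.

**Lemma 2.** *Suppose that $G\in\mathbb R^{r\times r}$ and $e_0$ give a Broyden run with $2r$ steps. Let $\lambda\ne0$ be real and not an eigenvalue of $G$, and let*

$$\hat G=\begin{pmatrix}G&g\\0&\lambda\end{pmatrix},\qquad\|\hat G\|<1,\qquad\hat e_0=(e_0,h).$$

*For small $h\ne0$, the new run has $2r+2$ steps and $\hat d_{2r+1}=\pm\hat d_{2r}$. As $h\to0$, we have $\hat d_l\to(d_l,0)$ for $l<2r$, and the line through $\hat d_{2r}$ tends to the line through*

$$\big((\lambda I-M_{2r})^{-1}g,\ 1\big). \tag{20}$$

*Proof of the lemma.* By Lemma 1, $M_{2r}$ is nilpotent. By continuity, the first $2r$ new steps are nonzero, their directions converge as stated, and

$$\hat M_{2r}\to\begin{pmatrix}M_{2r}&g\\0&\lambda\end{pmatrix}.$$

By Lemma 1 again, $\hat e_{2r}$ lies on the line $\hat{\mathcal Z}_r^\perp$. This is an eigenline of $\hat M_{2r}$ with eigenvalue $\lambda_h=\operatorname{tr}\hat M_{2r}\to\lambda$. As $\lambda$ is a simple eigenvalue of the limit, the line tends to the line through (20).

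Suppose that $\hat e_{2r}=0$, and let $w\ne0$ satisfy $w^T\hat M_{2r}=\lambda_hw^T$. If $w^T\hat e_{l+1}=0$ and $w^T\hat M_{l+1}=\lambda_hw^T$, then the identity

$$\hat M_l=\hat M_{l+1}+\hat e_{l+1}\hat d_l^T/\|\hat s_l\|$$

gives $w^T\hat M_l=\lambda_hw^T$. Hence $\lambda_hw^T\hat s_l=w^T\hat e_{l+1}=0$, and so $w^T\hat e_l=0$. Descending to $l=0$, we find $w^T\hat G=\lambda_hw^T$ and $w^T\hat e_0=0$. For small $h$, the number $\lambda_h$ is not an eigenvalue of $G$. Thus $w$ is a multiple of the last coordinate vector, which contradicts $h\ne0$.

Therefore $\hat s_{2r}=-\hat e_{2r}/(1-\lambda_h)$ and $\hat s_{2r+1}=-\lambda_h\hat s_{2r}$ are nonzero. This proves the lemma.

Start with a small nonzero scalar $G$ and $e_0\ne0$, which give two steps. Apply Lemma 2 repeatedly, with small $\lambda$ and with $g$ a small nonzero multiple of $d_{2r-1}$. Since $M_{2r}g=0$, the vector (20) is then $(g/\lambda,1)$. In dimension $r=j-1$ we obtain a nonsingular $G$ with $\|G\|<\delta$, and a run with $2r$ steps in which no two consecutive steps are orthogonal.

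For this run, $\ker T_l=\mathbb Rd_{l-1}$ for $1\le l\le2r$. Indeed, by induction $T_{l+1}x=0$ means that $P_lx\in\mathbb Rd_{l-1}\cap d_l^\perp=\{0\}$. The nilpotent matrix $M_{2r}=GT_{2r}$ thus has a single Jordan block. We can therefore fix $g$ with $\|G\|+\|g\|<\delta$ such that $M_{2r}^{r-1}g$ is a nonzero multiple of $d_{2r-1}$.

Apply Lemma 2 once more, with this $g$ and small $\lambda>0$. Let $d(\lambda)$ be the normalization of (20). Since

$$(\lambda I-M_{2r})^{-1}g=\sum_{i<r}\lambda^{-i-1}M_{2r}^ig,$$

the last coordinate $\xi$ of $d(\lambda)$ is $O(\lambda^r)$, and $d(\lambda)\to\pm(d_{2r-1},0)$ as $\lambda\to0$.

Put $\tilde X=\operatorname{diag}(X_{2r},0)$. For fixed $\lambda$ and $h\to0$,

$$\hat X_{2r+1}\to Y=\tilde X+(I-\tilde X)\,d(\lambda)d(\lambda)^T.$$

The determinant formula for a rank-one perturbation gives $\det Y=\xi^2\det X_{2r}$. Hence $\det(\hat GY)=O(\lambda^{2r+1})$.

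On the other hand, $T_{2r}d_{2r-1}=0$ implies that $\hat GY\to\operatorname{diag}(GX_{2r},0)$ as $\lambda\to0$. This limit has rank $r$ by Theorem 1. The leading $r$ singular values of $\hat GY$ therefore stay bounded below, and $\sigma_{r+1}(\hat GY)=O(\lambda^{2r+1})$.

Finally, the block formula for $\hat G^{-1}$ shows that $\sigma_{r+1}(\hat G)$ lies between two positive constant multiples of $\lambda$. Choosing $h$ small enough for each $\lambda$ completes the proof. □

### Problem 3

Let $F_i(x)=f(x_i)$ for $i=1,\dots,n$, where $f(t)=\frac54t+t^2$. Take $B_0=I$ and a starting point with small, equal, nonzero coordinates. Here $G=\frac15I$.

All iterates stay on the diagonal, where (3) without reductions is the scalar secant method. Its errors satisfy

$$t_1=-\tfrac14t_0-t_0^2,\qquad t_{k+1}=\frac{t_kt_{k-1}}{\frac54+t_k+t_{k-1}},$$

so the run never terminates. Nevertheless, $Q_k$ has rank at most one for all $k$. Condition (13) therefore cannot simply be omitted for nonlinear systems.

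### Problem 4

Table 7 of [4] reports DBRR runs on a nonlinear convection–diffusion equation. We compare its counts for $\varepsilon=10^{-1}$ with the schedule (18), continued by one call per iteration.

| $p$ | Iterations | SVD calls in [4] | SVD calls from (18) |
|---|---|---|---|
| 5 | 73 | 68 | 67 |
| 10 | 45 | 30 | 30 |
| 15 | 36 | 11 | 11 |
| 20 | 36 | 3 | 3 |

For $p=10$, the ranks reported after $10$, $14$ and $16$ updates are $6$, $8$ and $8$. All three satisfy $q\ge\lceil k/2\rceil$. This threshold is far larger than Corollary 1 allows, so the agreement is an observation and does not follow from our theorems.

## 4. Conclusion

For affine systems with $G$ nonsingular and $\|G\|<1$, the leading half of the singular values of the Broyden update matrix is bounded below independently of the starting point and the dimension. Both the fraction one half and the exponent $2j-1$ are optimal. Under the hypotheses of Corollary 1, the same law limits the savings of DBRR before its test first fails to $p-1-\lceil\log_2p\rceil$ calls, and this count occurs on Problem 1.

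Two limitations remain. The admissible threshold in Corollary 1 is exponentially small in $p$, and the corollary does not bound savings after the first failure. Theorem 2 covers all thresholds and all cycles, but gives only averaged bounds. Problem 4 suggests looking for a class of discretized operators on which the count (16) remains an upper bound for moderate thresholds.
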